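\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,braket}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\F{\mathbb{F}}
\def\Z{\mathbb{Z}}
\def\cS{\mathcal{S}}
\def\QFT{\mathrm{QFT}}

\title[Shallow marker oracles for QUBO]{A Short Construction of Shallow Marker Oracles for Quadratic Binary Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the oracle theorem of Nagy, Park, Zhang, Acharya, and Khan for Quadratic Unconstrained Binary Optimization (QUBO). With $n$ variables, $m$ terms, and $d$ bits of precision, the core of their oracle is a product of $md$ diagonal gates on at most three qubits each. We copy every qubit in proportion to the number of gates that use it, and then schedule the gates greedily. For every integer $1\le\Lambda\le m$, this gives $O(n+\Lambda d)$ qubits, non-Clifford depth $O(m/\Lambda)$, and total depth $O(m/\Lambda+\log(nd))$. At the depth $O(\frac m\Lambda\log n+\log d)$ of the original statement, six neighbors per qubit suffice.
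\end{abstract}

\maketitle

\section{Introduction}

In \cite{Grover}, Grover showed that quantum search needs only about the square root of the number of trials needed by random guessing. To use this for optimization, one needs a circuit that marks the configurations whose value exceeds a threshold. For QUBO problems, Gilliam et al.\ \cite{GWG} built such a circuit from addition in the Fourier basis \cite{Draper}, and Nagy et al.\ \cite{NPZAK} made it cheaper and shallower.

The main result of \cite{NPZAK} is a tradeoff. For each integer $1\le\Lambda\le m$, there is a marker oracle on $O(n+\Lambda d)$ qubits with depth $O(\frac m\Lambda\log n+\log d)$, non-Clifford depth $O(\frac m\Lambda)$, and connectivity $O(\log(\Lambda+d))$, whose encoder uses one rotation per term and per bit of precision. These bounds leave out the $d$-qubit Quantum Fourier Transforms, which are costed separately in \cite[Section~3.2]{NPZAK}. The proof adds up the phases of three kinds of gadgets when $\Lambda=1$, and builds a second circuit for dense problems when $\Lambda=m$. The other values of $\Lambda$ and the connectivity bound are stated without proof. The simplest later treatment that we know is that of Nagy and Zhang \cite{NZ}, who unify the phase computation through the Walsh--Hadamard Transform.

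These works keep the $d$ rotations of a term together. The term must then be broadcast to $d$ qubits when its turn comes, and the depth is spent on broadcasts. We treat the rotations as unrelated gates instead. Only gates that share a qubit get in each other's way, and a single round of copying at the start makes such conflicts rare. One counting argument (Lemma~\ref{lem:schedule}) then covers every $\Lambda$ and every sparsity pattern, and it gives a smaller depth.

Our proof is self-contained. It concerns the oracle only: we do not address the numerical conjecture or the heuristic on adaptive search in \cite{NPZAK}.

\subsection*{Organization of the paper:}
Section~\ref{sec:encoder} states and proves the theorem for the encoder, and Section~\ref{sec:marker} derives the marker oracle. Section~\ref{sec:comparison} compares the proof to earlier ones. Appendix~\ref{app:qft}, on which nothing else depends, shows that the asymptotic bounds for the marker can be met even when the Fourier transforms are counted.

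\section{Quantum dictionaries for QUBO problems}
\label{sec:encoder}

Circuits consist of one-qubit gates and CNOT gates, and ancillas start and end in $\ket0$. The \emph{non-Clifford depth} is the number of layers that contain a non-Clifford gate. The \emph{connectivity} is the largest number of qubits with which any one qubit interacts. A \emph{phase gate} is a one-qubit gate $\mathrm{diag}(1,e^{i\varphi})$. Logarithms are in base $2$.

Let $n\ge2$ and let $f:\F_2^n\to\Z$ be quadratic. Write $x_S:=\bigoplus_{j\in S}x_j$. Substituting $x_j=\frac12(1-(-1)^{x_j})$ gives
\begin{equation}\label{eq:walsh}
f(x)=\sum_{S\in\cS}c_S(-1)^{x_S},
\end{equation}
where $\cS$ consists of $\emptyset$ and the sets of size one or two with $c_S\ne0$. Let $m:=|\cS|\le n^2$. This is the number of terms in \cite[equation~(2.3)]{NPZAK}, with the constant term always counted. A polynomial with $\mu$ monomials has $m\le3\mu+1$, so the asymptotic bounds below also hold if one counts monomials.

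A $d$-qubit register holds $y=\sum_{a=0}^{d-1}2^ay_a$, read modulo $2^d$. Let $\theta:=2\pi/2^d$ and $\QFT_d\ket v:=2^{-d/2}\sum_ye^{i\theta vy}\ket y$. Define
\begin{equation}\label{eq:target}
\tilde U_{f,d}\ket x\ket y:=e^{i\theta f(x)y+i\alpha_x}\ket x\ket y,
\qquad
\alpha_x:=\tfrac{\pi(1-2^d)}{2^d}\bigl(f(x)-f(0)\bigr).
\end{equation}
The factor $e^{i\theta f(x)y}$ turns $\QFT_d\ket v$ into $\QFT_d\ket{v+f(x)}$, as in \cite{Draper}. Hence the operator $U_{f,d}:=\QFT_d^\dagger\,\tilde U_{f,d}\,\QFT_d$ is a \emph{projective quantum dictionary encoder}:
\begin{equation}\label{eq:encoder}
U_{f,d}\ket x\ket v=e^{i\alpha_x}\ket x\ket{v+f(x)}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $1\le\Lambda\le m$ be an integer and let $R:=\lceil m/\Lambda\rceil$. Then $\tilde U_{f,d}$ can be implemented exactly, by CNOT gates and $md$ phase gates, in each of the following ways:
\begin{enumerate}
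\item[(a)] with $(\Lambda-1)d$ ancillas, non-Clifford depth at most $R$, and depth $O(R\log(nd))$;
\item[(b)] with fewer than $3\Lambda d$ ancillas, non-Clifford depth at most $3R-2$, and depth $O(R+\log(nd))$;
\item[(c)] on $O(n+\Lambda d)$ qubits, with non-Clifford depth at most $3R-2$, depth $O(R\log n+\log d)$, and connectivity at most $6$.
\end{enumerate}
\end{theorem}

The cases $\Lambda=1$ and $\Lambda=m$ of (a) are the ones proved in \cite[Theorems~2.3 and~2.5, Lemma~2.6]{NPZAK}. Part (c) is the full tradeoff stated there, with constant connectivity in place of $O(\log(\Lambda+d))$.

\subsection{The encoder, bit by bit}

For $S\in\cS$ and $0\le a<d$, let
\[
G_{S,a}\ket x\ket y:=\exp\bigl(i\theta\,2^ac_S\,(y_a\oplus x_S)\bigr)\ket x\ket y .
\]
This is a diagonal gate on at most three qubits. It takes five layers: add $x_S$ to $y_a$ with at most two CNOT gates, apply one phase gate, and repeat the CNOT gates.

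\begin{lemma}\label{lem:product}
The product of the $md$ gates $G_{S,a}$, in any order, is $\tilde U_{f,d}$.
\end{lemma}

\begin{proof}
For a bit $p$ we have $y_a\oplus p=(-1)^py_a+\frac12(1-(-1)^p)$. Take $p=x_S$, multiply by $2^ac_S$, and sum. By \eqref{eq:walsh} at $x$ and at $0$,
\[
\sum_{S,a}2^ac_S\,(y_a\oplus x_S)=f(x)\,y+\tfrac{2^d-1}2\bigl(f(0)-f(x)\bigr).
\]
Multiplied by $\theta$, this is the phase in \eqref{eq:target}.
\end{proof}

\subsection{Trading ancillas for depth}

To \emph{copy} a qubit means to apply $\ket p\ket{0\cdots0}\mapsto\ket p\ket{p\cdots p}$, for $p\in\{0,1\}$. CNOT gates along a binary tree do this in logarithmic depth and with connectivity at most $3$. We count the original as one of the copies. A diagonal gate produces the same phase on any copy and changes no bit, so we may apply it to whichever copies we like and undo the copying at the end.

\begin{lemma}\label{lem:schedule}
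Take $M\ge1$ diagonal gates, each on at most three qubits, and an integer $R\ge1$. After copying qubits into fewer than $3M/R$ ancillas, the gates can be applied in $3R-2$ rounds, each consisting of gates on disjoint qubits.
\end{lemma}

\begin{proof}
If a qubit is used by $g\ge1$ gates, give it $\lceil g/R\rceil$ copies and assign at most $R$ of these gates to each copy. This takes fewer than $g/R$ ancillas, and the numbers $g$ add up to at most $3M$. Now every gate shares a qubit with at most $3(R-1)$ others. Place the gates into the $3R-2$ rounds one at a time: some round always contains none of these others.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Apply Lemma~\ref{lem:schedule} to the gates $G_{S,a}$. It uses fewer than $3md/R\le3\Lambda d$ ancillas. Each round has five layers, and only one of them contains phase gates. No qubit has more than $md\le n^2d$ copies, so copying and its inverse have depth $O(\log(nd))$.
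\end{proof}

Part (a) serves only to recover the exact constants of \cite{NPZAK}, and for it we use their schedule. A \emph{fanout} adds one control bit to several targets, which need not be in $\ket0$. It too has logarithmic depth and connectivity at most $3$, by a standard circuit. Arrange the targets in a binary tree, add each parent to its children from the bottom up, add the control to the root, and add each parent to its children from the top down.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Take $\Lambda$ copies of $y$, and treat the sets $S$ in $R$ batches, with at most one set per copy. Two layers of fanouts, one for the first elements of the sets and one for the second, add $x_S$ to every bit of its copy. Apply the phase gates of the batch in one layer, and repeat the fanouts. Each fanout has at most $n^2d$ targets.
\end{proof}

\subsection{Reducing the connectivity}

The next lemma is the Bene\v s network \cite{Benes,Waksman}, run with perfect shuffles \cite{Stone}. See \cite{Beals,Brierley} for routing of this kind in quantum circuits. We include the classical proof.

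\begin{lemma}\label{lem:route}
For each $k\ge1$ there is a graph of degree at most $3$ on $2^k$ qubits such that any layer of CNOT gates can be replaced by $O(k)$ layers of CNOT gates along its edges.
\end{lemma}

\begin{proof}
Label the positions by $\F_2^k$. An \emph{$i$-layer} swaps some pairs of positions that differ only in bit $i$. We claim that layers of types $1,2,\dots,k,\dots,2,1$ can realize any permutation. This is clear for $k=1$. For $k>1$, pair two qubits if their positions differ only in the first bit, and also if their destinations do. A union of two matchings is bipartite, so we can color the qubits $0$ and $1$ with different colors in each pair. A $1$-layer makes the first bit of each qubit's position equal to its color. Within one color, the last $k-1$ bits of the destinations are distinct, so by induction we can correct these bits for both colors at once. A final $1$-layer corrects the first bit.

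Between consecutive layers, move all qubits by a cyclic shift of the $k$ label bits, leftward $k-1$ times and then rightward $k-1$ times. This turns every layer into a $1$-layer. The shift is a product of two involutions: reverse all $k$ bits, then reverse the first $k-1$. So all swaps, each made of three CNOT gates, lie on three fixed matchings. Finally, given a layer of CNOT gates, move each of its pairs to positions that differ only in the first bit, apply the layer, and move back.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Cut $y$ into $\lceil d/n\rceil$ blocks of at most $n$ bits, and give each block its own copy of $x$. These copies occupy fewer than $n+d$ qubits. Apply Lemma~\ref{lem:schedule} to the gates of each block. A block with $d'$ bits of $y$ then has at most $n+d'+3\Lambda d'=O(n^3)$ qubits. Padding each block to a power of two keeps the total at $O(n+\Lambda d)$.

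Run the $3R-2$ rounds of all blocks in step, using Lemma~\ref{lem:route} inside each block. This has depth $O(R\log n)$. Make all copies of an input qubit, across all blocks, along a single binary tree, in depth $O(\log(nd))$. Each qubit lies in one routing graph and at most one tree, so it has at most $3+3$ neighbors.
\end{proof}

\begin{remark}
The term $\log n$ is necessary. For $f=\sum_jx_j$, the top qubit of $\tilde U_{f,d}\ket x\QFT_d\ket0$ is proportional to $\ket0+(-1)^{f(x)}\ket1$. It depends on all $n$ inputs, so the depth is at least $\log n$. In particular, the sharper depth bound mentioned without proof in \cite[Section~2.2]{NPZAK} cannot hold as written: with $\Lambda=m=n+1$ and $d=O(\log n)$ it would give $O(\log\log n)$.
\end{remark}

\section{The marker oracle for QUBO}
\label{sec:marker}

Fix a threshold $t\in\Z$, and let $d$ be such that $F:=t-f$ takes values in $[-2^{d-1},2^{d-1})$. The \emph{marker oracle} $S_t(\beta)$ multiplies $\ket x$ by $e^{i\beta}$ if $f(x)>t$, and fixes it otherwise.

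\begin{corollary}\label{cor:marker}
For each integer $1\le\Lambda\le m$, the oracle $S_t(\beta)$ has an exact circuit on $O(n+\Lambda d)$ qubits. Apart from the Fourier transforms, it has depth $O(\frac m\Lambda\log n+\log d)$, non-Clifford depth $O(\frac m\Lambda)$, connectivity at most $6$, and at most $2md+1$ non-Clifford gates.
\end{corollary}

\begin{proof}
Apply $U_{F,d}$ to $\ket x\ket0$, using Theorem~\ref{thm:main}(c). By \eqref{eq:encoder}, the top bit of the register is $1$ exactly when $F(x)<0$. Apply $\mathrm{diag}(1,e^{i\beta})$ to that bit, and then $U_{F,d}^\dagger$, which also cancels $\alpha_x$.
\end{proof}

\begin{remark}
The textbook $\QFT_d$ runs in depth $O(d)$ on a line of $d$ qubits \cite{FDH}. For maximum cuts in simple graphs, $d=2\lceil\log n\rceil$ suffices. So $\Lambda=m$ gives a marker of depth $O(\log n)$ and bounded connectivity, with every gate counted.
\end{remark}

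\section{Comparison to earlier proofs}
\label{sec:comparison}

In the notation of \cite{NPZAK}, we have $c_\emptyset=q_\emptyset$, $c_{\{j\}}=-q_j/2$, and $c_{\{j,k\}}=Q_{jk}/2$. Each of their gadgets $\tilde U_\emptyset$, $\tilde U_j$, $\tilde U_{jk}$ is $\prod_aG_{S,a}$ for the corresponding $S$, so Lemma~\ref{lem:product} verifies their circuit as well. The rotations are the same in number and angle, and their comparison of non-Clifford counts with \cite{GWG} carries over unchanged. Lemma~\ref{lem:product} is the Walsh--Hadamard computation of \cite{NZ}, done one bit at a time, and we claim no novelty for it.

The simplification is in the tradeoff. The tuneable oracle of \cite{NZ} follows a Gray code through all $2^n$ parities and is verified by induction along the code. Sparse functions get separate designs there, at the two ends of the tradeoff only. Dixit and Nagy \cite[Theorem~4.1 and Remark~4.3]{DN} replace the rotations by trees of carry-save adders and process the terms in batches. In both cases, as in part (a), every batch costs a logarithmic depth. Lemma~\ref{lem:schedule} needs no ordering of the terms, no adders, and no fanout onto occupied qubits, and it pays the logarithm once. Routing enters only for the connectivity bound.

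Running diagonal gates on copies is an idea of Moore and Nilsson \cite{MN}, who treat the two extremes of no ancillas and of full parallelization. Zylberman et al.\ \cite[Theorem~III.2]{ZNSD} interpolate by copying the whole register once per group of gates. Here, that would take about $\Lambda d(n+d)$ qubits to reach $R$ rounds. Lemma~\ref{lem:schedule} instead combines copying with two standard devices of graph theory: splitting vertices of large degree, and greedy coloring.

\section{Conclusion}

The tradeoff between ancillas and depth follows from one identity on bits and one greedy schedule. Quadraticity matters only in that each gate touches at most three qubits and $m$ is polynomial in $n$. The same proof therefore applies, with other constants, to polynomials of any fixed degree.

\appendix

\section{Counting the Fourier transforms}
\label{app:qft}

Here we go beyond the accounting of \cite{NPZAK}. The circuit below is more elaborate than that of Corollary~\ref{cor:marker}, and we do not claim the count $2md+1$ for it.

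\begin{theorem}
With every gate counted, $S_t(\beta)$ has an exact circuit on $O(n+\Lambda d)$ qubits with depth $O(R\log n)$, non-Clifford depth $O(R)$, and connectivity $O(1)$.
\end{theorem}

Call a circuit \emph{flat} if it has $O(1)$ layers of one-qubit gates and fanouts. By the tree circuit for fanouts, a flat circuit on $n^{O(1)}$ qubits has depth $O(\log n)$, non-Clifford depth $O(1)$, and connectivity $O(1)$. We use two published results.
\begin{enumerate}
\item[(M)] Any condition $w_0+\sum_{e=1}^kw_eu_e<0$ on $u\in\{0,1\}^k$ is equivalent to one whose coefficients are integers of $O(k\log(2k))$ bits \cite{Muroga}.
\item[(TT)] If $g$ has constant-depth, polynomial-size threshold circuits, then $\ket u\ket v\mapsto\ket u\ket{v\oplus g(u)}$ has an exact flat circuit on polynomially many qubits \cite{HS,TT}. This applies to sums of many binary numbers and to all of $\mathsf{AC}^0$.
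\end{enumerate}

\begin{proof}
We may assume that $m\ge2$. It suffices to compute the top bit of $F(x)\bmod2^d$ exactly, with any garbage, since we can then apply the phase and reverse the computation.

\emph{Step 1: short registers.} Write $F=\sum_Tw_T\prod_{j\in T}x_j$, where $T$ runs over the at most $3m$ subsets of members of $\cS$. The $w_T$ are integers, since $F$ is integer-valued. Let $b:=\lceil\log(3m)\rceil$. The coefficients of $F$ in \eqref{eq:walsh} are multiples of $\frac14$, so Parseval's identity gives $(m-1)/16\le4^{d-1}$. Hence $b=O(d)$. If $d>Cm^2$ for a large integer constant $C$, use (M) to change the $w_T$ without changing the marked set, and lower $d$ to $Cm^2$. Now $b=O(d)$ and $\log d=O(b)=O(\log n)$.

Expanding each $w_T\bmod2^d$ in base $2^b$ gives quadratic polynomials $F_r$, on the same monomials, with
\[
F\equiv\sum_{0\le r<\lceil d/b\rceil}2^{br}F_r\pmod{2^d},\qquad 0\le F_r<4^b .
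\]
Give each $F_r$ a register of $2b$ qubits, so $O(d)$ qubits in all. Hadamard gates and the gates of Lemma~\ref{lem:product} put these registers into the states $\QFT_{2b}\ket{F_r(x)}$, up to a phase. Each register qubit is used by at most $3m$ gates, so the schedule of Theorem~\ref{thm:main}(c) does this within the stated bounds.

It remains to read each $F_r$ in binary and to add. The summands with even $r$ occupy disjoint bit positions, and so do those with odd $r$. Thus we need only one bit of the sum of two $d$-bit numbers, and for it, the carry into the top position. Each position maps its incoming carry to its outgoing carry by a constant map or by the identity. Composing a list of such maps is in $\mathsf{AC}^0$, because the last constant map, if there is one, decides.

\emph{Step 2: the case $R\ge b$.} Use textbook inverse Fourier transforms, and compose the carry maps along a binary tree. This takes $O(d)$ qubits and $O(b)=O(R)$ layers. Lemma~\ref{lem:route} gives bounded connectivity in depth $O(R\log n)$.

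\emph{Step 3: the case $R<b$.} Now $\Lambda>m/b$, so it suffices to finish with a flat circuit on $O(d\sqrt m)$ qubits. Let $\kappa:=\lceil\varepsilon b\rceil$ and $K:=2^\kappa$, where the constant $\varepsilon\in(0,1)$ is so small that each quantity $K^{O(1)}$ below is $O(\sqrt m)$. Compose the carry maps along a $K$-ary tree. It has height $O(1)$ and $O(d)$ nodes, and by (TT) each node is flat on $K^{O(1)}$ qubits.

To read $v=F_r(x)$, note that, up to normalization,
\[
\QFT_{2b}\ket v=\bigotimes_{j=1}^{2b}\bigl(\ket0+e^{2\pi iv/2^j}\ket1\bigr).
\]
The first $\kappa$ factors form the state $\phi=\sum_{z=0}^{K-1}e^{2\pi ivz/K}\ket z$. Adjoin $\kappa$-qubit registers $z_1,\dots,z_{K-1}$ in uniform superposition, and replace $z$ by $z_0:=z-z_1-\dots-z_{K-1}\bmod K$. This takes two uses of (TT), one to compute $z_0$ and one to erase $z$. Since $z\equiv z_0+\dots+z_{K-1}$, the state is now $\phi^{\otimes K}$.

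On register $g$, apply the phase $e^{-2\pi igz_g/K}$ and then Hadamard gates. The amplitude of $\ket0$ becomes $K^{-1}\sum_ze^{2\pi i(v-g)z/K}$, which is $1$ if $g\equiv v\pmod K$ and $0$ otherwise. So exactly one register is zero, with certainty, and (TT) computes its index, $v\bmod K$.

Next, use $O(b^2)$ controlled phase gates to multiply $\ket1$ in each factor $j>\kappa$ by $e^{-2\pi i(v\bmod K)/2^j}$. This is flat on $O(b^2)$ qubits, by Lemma~\ref{lem:schedule} with one round. It leaves the state $\QFT_{2b-\kappa}\ket{\lfloor v/K\rfloor}$. Repeating the procedure, with a smaller $\kappa$ at the end if necessary, reads all of $v$ in $\lceil2b/\kappa\rceil=O(1)$ stages. Each $F_r$ uses $K^{O(1)}+O(b^2)=O(\sqrt m)$ qubits, as required.
\end{proof}

The devices in this appendix are known. Splitting into even and odd digits is standard in threshold circuits for addition. Fourier states are copied by subtraction in \cite{CW,HS}, and they are decoded exactly, by trying all candidates in parallel, in \cite{TT} and \cite[Section~6.3.1]{NSY}.

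\end{document}
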